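# An Integral Test for Robust Online Learning over Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed ADMM tracks the solution of a time-varying convex problem despite asynchrony, packet losses and inexact updates, provided its operator is metric subregular. Its worst-case *gain*, the tracking error per unit of drift and noise, is of order $\gamma^2$, where $\gamma$ is the subregularity constant. Agents do not know $\gamma$, and we ask what they can achieve without it.

For firmly nonexpansive, globally metric subregular operators with slowly varying resolvents, we prove that a nondecreasing function $\Phi(\gamma)$ is, up to a constant factor, the gain of a single time-invariant linear method if and only if
$$\int_1^\infty\frac{d\gamma}{\Phi(\gamma)}<\infty .$$
Thus $\gamma\log^2\gamma$ is attainable and $\gamma\log\gamma$ is not. The method that attains these gains adds local moving averages to ADMM and sends no extra packets. If updates succeed with unknown probabilities between $\underline p$ and $\bar p$, its gain is $O\big((\bar p/\underline p)^{3/2}\Phi(\gamma/\underline p)\big)$.

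We also prove that linear methods with time-varying coefficients cannot attain $o(\gamma\log\gamma)$, and that time-invariant linear methods that converge linearly cannot attain $o(\gamma^2)$. The lower bounds already hold for linear regression with two agents.

## I. Introduction

In online learning over a network, agents maintain a common model while their private data change. They compute at different speeds, solve their local subproblems approximately, and exchange packets that may be lost or quantized. Bastianello, Deplano, Franceschelli and Johansson [1] showed that one algorithm, DOT-ADMM, tolerates all of these effects at once. Their key hypothesis is metric subregularity: the distance to the fixed points of the ADMM operator is at most $\gamma$ times the residual. This covers problems that are not strongly convex.

Their bound on the tracking error is of order $\gamma^2/\underline p$ times the drift and the noise, where $\underline p$ is the smallest update probability. The conditioning of the problem accounts for only one factor of $\gamma$. This paper determines how much of the second factor can be removed by a linear method that is never tuned to the problem.

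### A. Practical challenges in accelerating online learning

*1) Unknown conditioning.* The constant $\gamma$ depends on the whole graph and on the data of every agent. The update probabilities, the drift and the noise level are usually unknown as well.

*2) No global tests.* Adaptive restart rules monitor the norm of the full residual. Computing this norm over a lossy network is itself a distributed problem.

*3) No preferred time.* New errors enter at every step, so a method must react as quickly at step $10^6$ as at step $10$.

These challenges point to methods that pass the residuals through a fixed linear filter. Each agent can run such a filter on its own variables.

### B. Review of the state-of-the-art

Convergence of ADMM under random updates and losses follows from the theory of randomized averaged operators [2]–[4]. We use the weighted norm of [3], [4]. Tracking bounds with persistent errors are given in [5] for contractive and averaged operators, in [6] for affine maps, and in [1] under metric subregularity.

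For static problems, restarting an averaged or anchored iteration reduces the dependence on the error bound constant from quadratic to linear [7], [8]. An unknown constant is handled by adaptive tests [7] or by a logarithmic search over schedules [9]. Accelerated randomized coordinate methods use coefficients that depend on the iteration count [10]. These results do not concern tracking.

Feeding back a mean of past iterates goes back to Mann [11]. A single moving average is used as a damper in [12]. Superposing several relaxation times to damp a wide range of frequencies is standard in viscoelasticity [13], and a related idea has been used for momentum methods [14]. Our algorithm combines these devices.

The closest lower bounds are those of Arjevani and Shamir [15]. They showed that gradient methods with preset coefficients cannot attain the accelerated linear rate without knowing the strong convexity parameter. Our integral is a relative of Bode's integral relations [16] and of the criterion of Ivanov and Totik for fast decreasing polynomials [17]. To our knowledge, the attainable tracking gains have not been characterized before.

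### C. Main contributions

All results are under the assumptions of Section II.

- For every nondecreasing $\Phi$ with $\int_1^\infty d\gamma/\Phi\le1$, one time-invariant method has gain $O(\Phi(\gamma))$ for all $\gamma$ at once. The operators may be nonlinear, their fixed points may be nonunique, and updates may fail at random (Theorem 1).
- Every time-invariant linear method satisfies $\int_2^\infty d\gamma/\Phi\le C$ for an absolute constant $C$. If it converges linearly, its gain is at least of order $\gamma^2$ (Theorem 2).
- No linear method has gain $o(\gamma\log\gamma)$, even with arbitrary preset schedules (Theorem 3).

### D. Outline

Section II formulates the problem. Section III presents the algorithm and the results. Section IV verifies the assumptions for regression problems, and Section V concludes. The three theorems are proved in the appendices.

## II. Preliminaries and problem formulation

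### A. Preliminaries

*1) Operator theory.* Let $\mathsf T_k$, $k\ge0$, be deterministic operators on a Euclidean space. Write $\mathsf G_k=\mathsf{Id}-\mathsf T_k$ and $\mathcal Z_k=\operatorname{fix}(\mathsf T_k)$, and let $d_k(z)$ be the distance from $z$ to $\mathcal Z_k$. The operator $\mathsf T_k$ is firmly nonexpansive if and only if
$$\langle \mathsf G_kz-\mathsf G_ky,\,z-y\rangle\ge\|\mathsf G_kz-\mathsf G_ky\|^2\qquad\text{for all }z,y.$$
In that case $\mathcal Z_k$ is closed and convex. For $\gamma>0$, the resolvent $\mathsf J_k=(\mathsf{Id}+\gamma\mathsf G_k)^{-1}$ is defined everywhere and fixes $\mathcal Z_k$, and both $\mathsf J_k$ and $\mathsf{Id}-\mathsf J_k$ are nonexpansive [19].

*2) DOT-ADMM.* Agents on a connected undirected graph minimize $\sum_if_{i,k}(x)$, where the costs are proper, closed and convex. Agent $i$ has $\eta_i\ge1$ neighbors and stores a variable $z_{ij}$ for each neighbor $j$. Given a penalty $\rho>0$ and a relaxation $\alpha$, define
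$$
\begin{aligned}
x_i&=\arg\min_x\Big\{f_{i,k}(x)+\tfrac{\rho\eta_i}2\|x\|^2-\Big\langle x,\sum_jz_{ij}\Big\rangle\Big\},\\
[\mathsf T_kz]_{ij}&=(1-\alpha)z_{ij}+\alpha(2\rho x_j-z_{ji}).
\end{aligned}\tag{1}
$$
This operator is $\alpha$-averaged, and at a fixed point all the $x_i$ equal one minimizer [2]. We take $0<\alpha\le1/2$, so that $\mathsf T_k$ is firmly nonexpansive. The map $z\mapsto(x_i)_i$ is $1/\rho$-Lipschitz, so the agents' models are within $d_k(z)/\rho$ of a solution. It therefore suffices to study $d_k$.

### B. Problem formulation

**Assumption 1.** Each $\mathsf T_k$ is firmly nonexpansive and has a fixed point. For some $\gamma\ge2$, we have $d_k(z)\le\gamma\|\mathsf G_kz\|$ for all $z$ and $k$.

**Assumption 2.** With the same $\gamma$, there are $\sigma,\delta\ge0$ such that
$$\|\mathsf J_{k+1}z-\mathsf J_kz\|\le\sigma+\delta\,d_k(z)\qquad\text{for all }z\text{ and }k.$$

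The drift condition of [1] is stated with the projections onto $\mathcal Z_k$. Section III-B explains why we use resolvents, and Section IV shows how to check Assumption 2.

The state is divided into blocks $\ell$, one for each directed link in (1). At its current point $z_k$, a method observes the corrupted residual
$$g_k=B_k\mathsf G_kz_k-e_k,\qquad B_k=\operatorname{diag}(\beta_{\ell,k}),\quad \beta_{\ell,k}\in\{0,1\}.$$
The plain iteration of [1] is $z_{k+1}=z_k-g_k$.

**Assumption 3.** The initial point $z_0$ is deterministic. For some filtration $(\mathcal F_k)$, the variables $B_k,e_k$ are $\mathcal F_{k+1}$-measurable, and
$$\mathbb E[\beta_{\ell,k}\mid\mathcal F_k]=p_\ell>0,\qquad\mathbb E\|e_k\|^2\le\nu^2.$$

Losses may be correlated across links, and errors may be biased. Put
$$\underline p=\min_\ell p_\ell,\qquad\bar p=\max_\ell p_\ell,\qquad\kappa=(\bar p/\underline p)^{1/2}.$$

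**Definition 1.** A *linear method* generates
$$z_k=z_0-\sum_{i<k}h_{k,i}\,g_i$$
with real coefficients fixed in advance. It is *time-invariant* if $h_{k,i}=h_{k-i}$.

The word "linear" refers to the method, not to the operators. Relaxation, momentum, Halpern's iteration and scheduled restarts are all linear methods.

**Definition 2.** A *profile* is a nondecreasing function $\Phi:[1,\infty)\to(0,\infty]$. A method *has gain* $\Phi$ if
$$\sup_k\big(\mathbb E\,d_k(z_k)^2\big)^{1/2}\le\Phi(\gamma)(\sigma+\nu)$$
whenever Assumptions 1–3 hold with $\Phi(\gamma)<\infty$, $\underline p=1$, $\delta=0$ and $z_0\in\mathcal Z_0$.

Definition 2 asks little of a method, which strengthens the lower bounds. Our upper bound also allows losses, $\delta>0$ and any initial point.

## III. Proposed algorithm and convergence results

Fix a profile with $\int_1^\infty d\gamma/\Phi(\gamma)\le1$, and set
$$\omega_n=\frac1{8\,\Phi(2^n)}\quad(n\ge1),\qquad\theta=1-\sum_n\omega_n.$$
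Starting from $c_{n,0}=z_0$, iterate
$$
\begin{aligned}
z_{k+1}&=\theta\,(z_k-g_k)+\sum_{n}\omega_n\,c_{n,k},\\
c_{n,k+1}&=(1-2^{-n})\,c_{n,k}+2^{-n}z_k .
\end{aligned}\tag{2}
$$
Subtracting $z_0$ from all states shows that (2) is a time-invariant linear method. For the operator (1) it reads as follows.

> **Algorithm 1 (multi-scale DOT-ADMM).** In each time slot, agent $i$ does the following.
>
> 1. If active, it computes $x_i$ from (1) and sends $y_{i\to j}=2\rho x_i-z_{ij}$ to each neighbor $j$.
> 2. It sets $\hat z_{ij}=(1-\alpha)z_{ij}+\alpha y_{j\to i}$ if the packet from $j$ has arrived, and $\hat z_{ij}=z_{ij}$ otherwise.
> 3. Using the old values on the right, it sets $z_{ij}\leftarrow\theta\hat z_{ij}+\sum_n\omega_nc_{n,ij}$ and $c_{n,ij}\leftarrow c_{n,ij}+2^{-n}(z_{ij}-c_{n,ij})$.

### A. Convergence results

**Theorem 1 (Tracking without tuning).** There is an absolute constant $C_0$ with the following property. Let $\Phi$ be a profile with $\int_1^\infty d\gamma/\Phi\le1$. Let Assumptions 1–3 hold with $\delta\le\underline p/(C_0\gamma)$, and suppose that
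$$\tau:=C_0\,\kappa^2\,\Phi(\gamma/\underline p)<\infty.$$
Then the iterates (2) satisfy, for all $k\ge0$,
$$\big(\mathbb E\,d_k(z_k)^2\big)^{1/2}\le12\,\kappa\left[\frac{\tau}{\tau+k}\,d_0(z_0)+\tau\,(2\sigma+\nu)\right].\tag{3}$$

**Theorem 2 (Integral constraint).** Suppose that a time-invariant linear method has gain $\Phi$.

i) For an absolute constant $C$,
$$\int_2^\infty\frac{d\gamma}{\Phi(\gamma)}\le C.$$

ii) Run the method without losses or errors on $\mathsf T(z)=(z+1)/2$, $z\in\mathbb R$, from $z_0=0$. If $\sum_kk^\beta|z_k-1|<\infty$ for some $\beta\in(0,1]$, then there is $c>0$ with $\Phi(\gamma)\ge c\gamma^{1+\beta}$ for all $\gamma\ge2$. In particular, linear convergence on this one problem forces $\Phi(\gamma)\ge c\gamma^2$.

**Corollary 1 (Integral test).** Let $\Phi$ be a profile. Some constant multiple of $\Phi$ is the gain of a time-invariant linear method if and only if $\int_1^\infty d\gamma/\Phi(\gamma)<\infty$.

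**Theorem 3 (Time-varying coefficients).** If a linear method has gain $\Phi$, then
$$\limsup_{\gamma\to\infty}\frac{\Phi(\gamma)}{\gamma\ln\gamma}\ge\frac1{12}.$$

**Corollary 2 (Particular cases).** Under the hypotheses of Theorem 1:

i) The profile $\Phi(\gamma)=\gamma(1+\ln\gamma)^2$ gives an asymptotic root mean square error
$$O\Big(\kappa^3\,\frac{\gamma}{\underline p}\,\ln^2\!\frac{\gamma}{\underline p}\;(\sigma+\nu)\Big),$$
with no knowledge of $\gamma$, $p_\ell$, $\sigma$ or $\nu$.

ii) If a bound $\gamma/\underline p\le\bar\gamma$ is known, then $\lfloor\log_2\bar\gamma\rfloor$ averages give the same estimate with $\ln\bar\gamma$ in place of $\ln^2(\gamma/\underline p)$. Conversely, if a time-invariant linear method has gain at most $L\gamma$ on $[2,\bar\gamma]$, then $L\ge\ln(\bar\gamma/2)/C$.

iii) If $\sigma=\nu=0$, then $d_k(z_k)\to0$ in mean square and almost surely.

### B. Discussion of the results

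*1) Meaning of the integral.* The plain iteration loses a factor $\gamma$ on modes that rotate with period about $\gamma$ and decay in time about $\gamma^2$. The average with $2^n\approx\gamma$ damps these modes at rate about $\omega_n$. It also feeds back information that is about $2^n$ steps old, which slows the response at all longer time scales. The mean age of the information fed back is $\sum_n2^n\omega_n$, a discrete form of the integral. Theorem 2 shows that no time-invariant linear filter avoids this cost.

*2) Comparison with [1].* For $\alpha=1/2$, the bound of [1] is of order $\kappa\gamma^2/\underline p$. Lemma 1 below shows that $\gamma^2$ is the true worst case of the plain iteration. Corollary 2 removes almost a full power of $\gamma$, at the price of a factor $\kappa^2$.

The initial error in (3) decays like $1/k$ rather than geometrically. This is necessary: by Theorem 2(ii), a time-invariant linear method with gain $\gamma^{1+o(1)}$ cannot guarantee a decay $O(k^{-1-\beta})$ for any $\beta>0$.

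*3) The drift condition.* If only the fixed points are required to move slowly, no linear method improves on $\gamma^2$. To see this, take $\lambda\in\mathbb C$ with $|\lambda|=1/\gamma$ and $\operatorname{Re}\lambda=2/\gamma^2$. Let $\mathsf G_kz=\lambda_k(z-z_k^\star)$, with $\lambda_k$ independent and uniform on $\{\lambda,\bar\lambda\}$. Let $z_k^\star$ move arbitrarily slowly from $0$ to $\nu\gamma^2/2$, and let $e_k=-2z_k^\star/\gamma^2$.

Starting from $z_0=0$, induction gives $\mathbb Eg_k=\mathbb Ez_k=0$. Hence some realization of $(\lambda_k)$ has error at least $\nu\gamma^2/2$. A related obstruction to acceleration appears in [18].

*4) Implementation.* Step 3 runs in every slot and needs no communication. An agent that has been idle can catch up if it can count the elapsed slots.

Over a horizon $N$, the averages with $2^n\le N$ suffice. If $\gamma/\underline p\le N$, apply Theorem 1 to the profile that equals $\Phi$ on $[1,N]$ and is infinite beyond. Otherwise $\tau\ge N$, and (3) follows for $k\le N$ from inequality (A4) with $s=0$.

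*5) Limitations.* The lower bounds do not cover methods whose coefficients depend on the observed residuals. For time-varying coefficients, iterated logarithms separate Theorem 3 from attainable gains such as $\gamma\ln\gamma\,(\ln\ln\gamma)^2$. The constant $C_0$ given by the proof is large, and we report no simulations.

### C. Proofs of the results

The lower bounds use one family of instances. Call $\lambda\in\mathbb C\setminus\{0\}$ *admissible* if $\operatorname{Re}(1/\lambda)\ge2$.

**Lemma 1.** Let $\lambda$ be admissible, $z_0^\star=0$ and $|z^\star_{k+1}-z^\star_k|\le\sigma$. On $\mathbb C=\mathbb R^2$, define
$$\mathsf G_kz=\lambda(z-z_k^\star).\tag{4}$$

i) Assumptions 1 and 2 hold with $\gamma=1/|\lambda|$ and $\delta=0$.

ii) The instance (4) is the restriction of a DOT-ADMM instance to an invariant plane. That instance has the same constants and consists of two agents with strongly convex least-squares costs.

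iii) For $\gamma\ge2$, every gain of a linear method satisfies $\Phi(\gamma)\ge\gamma$, and every gain of the plain iteration satisfies $\Phi(\gamma)\ge\gamma^2/3$.

*Proof.* i) Firm nonexpansiveness means $\operatorname{Re}\lambda\ge|\lambda|^2$, which holds. Also $d_k(z)=\gamma|\mathsf G_kz|$, and
$$\mathsf J_{k+1}z-\mathsf J_kz=\frac{\gamma\lambda}{1+\gamma\lambda}(z_{k+1}^\star-z_k^\star),$$
where the fraction has modulus at most one.

ii) Write $1-2\lambda=re^{i\varphi}$. Admissibility gives $r<1$. Take one edge, $\rho=1$ and $\alpha=1/2$. For the costs $\frac12x^\top H_ix$ on $\mathbb R^2$, equation (1) gives
$$(2\mathsf T-\mathsf{Id})(z_{12},z_{21})=(R_2z_{21},R_1z_{12}),\qquad R_i=2(I+H_i)^{-1}-I.$$
Every symmetric matrix with spectrum in $(-1,1)$ arises as $R_i$ for some $H_i\succ0$. Choose $R_1\xi=r\bar\xi$ and $R_2\xi=re^{2i\varphi}\bar\xi$.

On the two orthogonal planes $\{(\xi,\pm e^{i\varphi}\bar\xi)/\sqrt2\}$, the operator $\mathsf G$ multiplies $\xi$ by $\lambda$ and by $1-\lambda$, respectively. Since $|1-\lambda|\ge|\lambda|$, the subregularity constant is $1/|\lambda|$. Changing the labels adds an arbitrary constant vector to $\mathsf G$, so the fixed point can follow any path in the first plane. The computation in i) then verifies Assumption 2.

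iii) Take $\lambda=1/\gamma$, $z_0=0$ and $e_k=-z_k^\star/\gamma$. Then $g_k=z_k=0$ for all $k$, while $z_k^\star$ can reach $\gamma\nu$ with arbitrarily small $\sigma$. Hence $\Phi(\gamma)\ge\gamma$.

For the plain iteration, take $\operatorname{Re}(1/\lambda)=2$ and $e_k=0$. The error is multiplied by $1-\lambda$ at each step, and $|1-\lambda|^2=1-3/\gamma^2$. Choosing each increment of $z_k^\star$ to enlarge the error by $\sigma$ gives the limit $\sigma/(1-|1-\lambda|)\ge\sigma\gamma^2/3$. ∎

*Proof of Theorems 1–3.* See Appendices A–C.

*Proof of Corollary 1.* Necessity is Theorem 2(i). For sufficiency, multiply $\Phi$ by a constant that makes the integral at most one, and apply Theorem 1. ∎

*Proof of Corollary 2.* The profile in i) has integral one. So does the profile equal to $\gamma\ln\bar\gamma$ on $[1,\bar\gamma]$ and infinite beyond. Theorem 1 then gives both upper bounds, and Theorem 2(i) gives the converse in ii). For iii), inequality (3) gives $\sum_k\mathbb E\,d_k(z_k)^2<\infty$. ∎

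## IV. Tutorial examples: linear and logistic regression

Assumption 2 holds when consecutive operators nearly agree after a translation.

**Proposition 1.** Let Assumption 1 hold. Suppose there are vectors $s_k$ with
$$\gamma\,\|\mathsf G_{k+1}(y+s_k)-\mathsf G_ky\|\le\sigma'+\delta\,d_k(y)\qquad\text{for all }y\text{ and }k.$$
Then Assumption 2 holds with $\sigma=\sigma'+\sup_k\|s_k\|$.

*Proof.* Let $\mathsf G'=\mathsf G_{k+1}(\cdot+s_k)$, with resolvent $\mathsf J'$, and let $y=\mathsf J_kz$. Since $y=\mathsf J'(y+\gamma\mathsf G'y)$ and $z=y+\gamma\mathsf G_ky$,
$$\|\mathsf J'z-y\|\le\gamma\|\mathsf G'y-\mathsf G_ky\|\le\sigma'+\delta\,d_k(y)\le\sigma'+\delta\,d_k(z).$$
Moreover $\mathsf J_{k+1}z=s_k+\mathsf J'(z-s_k)$. Nonexpansiveness of $\mathsf{Id}-\mathsf J'$ therefore gives $\|\mathsf J_{k+1}z-\mathsf J'z\|\le\|s_k\|$. ∎

### A. Linear regression

Let $f_{i,k}(x)=\frac12\|A_ix-b_{i,k}\|^2$, with fixed features of any rank and changing labels. This includes dynamic average consensus. Here $\mathsf G_kz=Mz-b_k$ for a fixed matrix $M$ and vectors $b_k$ in its range. Assumption 1 holds with $\gamma=\max\{2,\|M^\dagger\|\}$.

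Proposition 1 applies with $s_k=M^\dagger(b_{k+1}-b_k)$ and $\sigma'=\delta=0$. The vector $s_k$ is the difference between the projections onto $\mathcal Z_{k+1}$ and $\mathcal Z_k$. So $\sigma$ is exactly the drift parameter of [1, Theorem 3].

### B. Regularized logistic regression

**Proposition 2.** Suppose the $f_i$ are convex with $L$-Lipschitz gradients and $\sum_if_i$ is $\mu$-strongly convex. Then (1) satisfies Assumption 1, with $\gamma$ depending only on $L$, $\mu$, $\rho$, $\alpha$ and the graph.

*Proof.* Put $[Ax]_{ij}=x_i$ and $f(x)=\sum_if_i(x_i)$. Let $v=\rho Ax$ and $t=z-v$. Subscripts $s$ and $a$ denote the symmetric and antisymmetric parts under $ij\leftrightarrow ji$. Equation (1) gives
$$A^\top t=\nabla f(x),\qquad\mathsf Gz=2\alpha g,\qquad g:=t_s+v_a.$$
Let $x^\star$ be the stacked minimizer. The fixed points are the vectors $\rho Ax^\star+t^\star$ with $t^\star$ antisymmetric and $A^\top t^\star=\nabla f(x^\star)$. Such vectors exist because the graph is connected.

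Let $z^\star$ be the fixed point nearest to $z$, and put $d=\|z-z^\star\|$ and $\Delta=\|\nabla f(x)-\nabla f(x^\star)\|$. Then
$$\|g\|\,d\ge\langle g,z-z^\star\rangle=\|g\|^2+\rho\langle\nabla f(x)-\nabla f(x^\star),x-x^\star\rangle\ge\frac\rho L\Delta^2.$$
By connectedness, $x$ is within $O(\|g\|)$ of consensus. Strong convexity of the sum then gives $\|x-x^\star\|=O(\Delta+\|g\|)$.

Also $\|A^\top t_a-\nabla f(x^\star)\|=O(\Delta+\|g\|)$, so $t$ is within $O(\Delta+\|g\|)$ of some $t^\star$. Hence $d=O(\sqrt{\|g\|d}+\|g\|)$, which gives $d=O(\|g\|)$. ∎

This covers logistic and Huber regression with a ridge term. Suppose in addition that $\sup_x\|\nabla f_{k+1}(x)-\nabla f_k(x)\|\le\zeta$, as happens when sample weights change gradually. Then $\|\mathsf G_{k+1}z-\mathsf G_kz\|\le\zeta$ for all $z$, and Proposition 1 gives $\sigma=\gamma\zeta$ and $\delta=0$.

**Remark 1.** The ridge term cannot simply be dropped. If the gradients are bounded, then $\mathsf Gz$ is bounded on the states $z_{ij}\equiv\rho\xi$. Their distance from the fixed points, however, is at least $\rho$ times the distance from $\xi$ to the minimizers. Global subregularity therefore fails unless the total cost is constant, and we do not use the contrary claims in [1, Section IV].

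## V. Conclusions

For time-invariant linear methods, one integral decides which tracking gains are attainable when the subregularity constant is unknown. Every attainable gain is reached, up to a constant, by DOT-ADMM with local moving averages, and this method retains its tolerance of random losses and persistent errors. It remains open whether the same test is exact for time-varying coefficients, and whether a local adaptive rule can remove the logarithm on a lossy network.

## Appendix A: Proof of Theorem 1

We bound the lag of every average in terms of the largest normalized error $D$. We then show that the mean error over a long window is a small fraction of $D$. Finally we recover $D$ from these means.

*[Notation]* Put $\Gamma=\gamma/\underline p$ and $\varepsilon=2\sigma+\nu$. We may assume $\varepsilon>0$, since $\nu$ can be increased and then sent back to zero.

Let $m_n=2^n\omega_n$. Monotonicity of $\Phi$ gives $2^{n-1}/\Phi(2^n)\le\int_{2^{n-1}}^{2^n}d\gamma/\Phi$. Hence
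$$\sum_nm_n\le\tfrac14,\qquad\theta\ge\tfrac78.$$
Let $w_{n,k}=z_k-c_{n,k}$. By (2),
$$c_{n,k}=\sum_{t\ge1}\pi_{n,t}\,z_{(k-t)^+},\qquad\pi_{n,t}=2^{-n}(1-2^{-n})^{t-1}.$$
The weights $\pi_{n,\cdot}$ form a probability distribution with mean $2^n$.

The weighted norm $|z|_p^2=\sum_\ell(\underline p/p_\ell)\|z_\ell\|^2$ satisfies $|z|_p\le\|z\|\le\kappa|z|_p$. For random vectors, write
$$\|X\|_*=(\mathbb E|X|_p^2)^{1/2},\qquad\|X\|_2=(\mathbb E\|X\|^2)^{1/2}.$$
Let $u_k$ be the root mean square of the $|\cdot|_p$-distance from $z_k$ to $\mathcal Z_k$.

Choose $n_*\ge1$ with $2^{n_*}\le\Gamma<2^{n_*+1}$, and put $\omega=\omega_{n_*}$. Then $1/(8\Phi(\Gamma))\le\omega\le1/(2\Gamma)$. Let $K\ge1$ be an absolute constant, fixed below, and set
$$W=\lceil K\kappa^2/\omega\rceil,\qquad C_0=16K.$$
Then $K\kappa^2\Gamma\le W\le\tau$ and $\delta\le1/(K\Gamma)$. The letter $C$ denotes absolute constants that do not depend on $K$.

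Fix a horizon $N$ and define
$$\eta_k=\varepsilon+\frac{u_0}{W+k},\qquad D=\max\Big\{1,\ \max_{k\le N}\frac{u_k}{W\eta_k}\Big\}.$$
It suffices to prove $D\le12$. Indeed, (3) then follows from $\|\cdot\|\le\kappa|\cdot|_p$, $u_0\le d_0(z_0)$ and $W\le\tau$.

*[Basic inequalities]* Since $z-\mathsf J_kz=\gamma\mathsf G_k\mathsf J_kz$, Assumption 1 and nonexpansiveness of $\mathsf{Id}-\mathsf J_k$ give
$$\|z-\mathsf J_kz\|\le d_k(z)\le2\|z-\mathsf J_kz\|.\tag{A1}$$
With Assumption 2, this shows that every point of $\mathcal Z_k$ is within $2\sigma$ of $\mathcal Z_{k+1}$.

For square integrable $\mathcal F_k$-measurable $y$, expanding block by block gives
$$
\begin{aligned}
\|z_k-B_k\mathsf G_kz_k-y\|_*^2&=\|z_k-y\|_*^2-\underline p\,q_k(y),\\
q_k(y)&:=\mathbb E\big[2\langle\mathsf G_kz_k,z_k-y\rangle-\|\mathsf G_kz_k\|^2\big].
\end{aligned}\tag{A2}
$$
If $y\in\mathcal Z_k$, firm nonexpansiveness gives $q_k(y)\ge\|\mathsf G_kz_k\|_2^2$.

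The *chain from time $s$* is defined as follows. Let $y_s$ be the $|\cdot|_p$-projection of $z_s$ onto $\mathcal Z_s$, and let $y_{k+1}$ be the Euclidean projection of $y_k$ onto $\mathcal Z_{k+1}$. The chain is $\mathcal F_s$-measurable and has steps of length at most $2\sigma$.

For $k\ge s$, let either $\mathcal Y_k=\mathcal Z_k$ for all $k$, or $\mathcal Y_k=\{y_k\}$ for all $k$. Let $U_k$ and $U_{n,k}$ be the root mean square $|\cdot|_p$-distances from $z_k$ and $c_{n,k}$ to $\mathcal Y_k$. Convexity of the distance, Minkowski's inequality and (A2) give
$$
\begin{aligned}
U_{k+1}&\le\theta U_k+\sum_n\omega_nU_{n,k}+\varepsilon,\\
U_{n,k+1}&\le(1-2^{-n})U_{n,k}+2^{-n}U_k+\varepsilon.
\end{aligned}\tag{A3}
$$
Let $\bar U_{n,k}\ge U_{n,k}$ solve the second recursion with equality, starting from $U_{n,s}$. Then $U_k+\sum_nm_n\bar U_{n,k}$ increases by at most $2\varepsilon$ per step. Since $\bar U_{n,k}\ge(1-2^{-n})^{k-s}U_{n,s}$, we obtain
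$$U_k\le U_s+\sum_nm_n\min\{1,(k-s)2^{-n}\}\,U_{n,s}+2(k-s)\varepsilon.\tag{A4}$$

*[Step 1: lag of the averages]* We claim that, for $0\le s\le k\le N$,
$$\|z_k-z_s\|_*\le15D(W+k-s)\eta_k,\qquad\|w_{n,k}\|_*\le15D(W+2^n)\eta_k.\tag{A5}$$
Let $\Lambda$ be the maximum of $\|z_k-z_s\|_*/((W+k-s)\eta_k)$ over these pairs. The formula for $c_{n,s}$ gives
$$\|w_{n,s}\|_*\le\Lambda\,(W+\min\{2^n,s\})\,\eta_s.$$
Apply (A4) to the chain from time $s$, for which $U_s=u_s$ and $U_{n,s}\le u_s+\|w_{n,s}\|_*$. Since $\|z_k-z_s\|_*\le U_k+(k-s)\varepsilon+u_s$, this yields
$$\|z_k-z_s\|_*\le\tfrac94u_s+3(k-s)\varepsilon+\tfrac14\Lambda\,(W+\min\{k-s,s\})\,\eta_s.$$
The sequence $(W+k)\eta_k$ is increasing. Treating the cases $k\le2s$ and $k>2s$ separately, we get
$$(W+\min\{k-s,s\})\,\eta_s\le2(W+k-s)\,\eta_k.$$
With $u_s\le DW\eta_s$, it follows that $\Lambda\le\frac92D+3+\frac12\Lambda$. Hence $\Lambda\le15D$, which proves (A5).

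*[Step 2: energy inequality on a window]* Fix $s\ge0$ with $s+W\le N$, and put $R=DW\eta_s$. Then $\varepsilon\le R/W$. Let $\operatorname{avg}$ denote the mean over $k=s,\dots,s+W-1$.

Call $n$ *fast* if $2^n\le W$, and *slow* otherwise. The index $n_*$ is fast. For $s\le k\le s+W$, inequality (A5) gives $\|w_{n,k}\|_*\le30R$ for fast $n$, and $\|w_{n,k}\|_*\le30\cdot2^nR/W$ for slow $n$. Hence the perturbation
$$\phi_k=\theta e_k-\sum_{n\text{ slow}}\omega_nw_{n,k}$$
satisfies $\|\phi_k\|_*\le9R/W$. Define
$$V_k(y)=\|z_k-y\|_*^2+\sum_{n\text{ fast}}m_n\|c_{n,k}-y\|_*^2,$$
so that $V_k(y)^{1/2}\le C(R+\|z_k-y\|_*)$.

Let $\hat V_{k+1}$ be $V_{k+1}$ with $z_{k+1}$ replaced by
$$z_{k+1}-\phi_k=\theta(z_k-B_k\mathsf G_kz_k)+\sum_{n\text{ fast}}\omega_nc_{n,k}+\sum_{n\text{ slow}}\omega_nz_k.$$
This is a convex combination. We also have the identity
$$
\begin{aligned}
m_n\|c_{n,k+1}-y\|_*^2={}&(m_n-\omega_n)\|c_{n,k}-y\|_*^2+\omega_n\|z_k-y\|_*^2\\
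&-\omega_n(1-2^{-n})\|w_{n,k}\|_*^2 .
\end{aligned}
$$
Convexity of the squared norm and (A2) therefore give, for $\mathcal F_k$-measurable $y$,
$$\hat V_{k+1}(y)\le V_k(y)-\theta\underline p\,q_k(y)-\tfrac\omega2\|w_{n_*,k}\|_*^2.$$
The triangle inequality gives
$$V_{k+1}(y')^{1/2}\le\hat V_{k+1}(y)^{1/2}+\|\phi_k\|_*+2\|y'-y\|_*.$$
Using $X^2-Y^2\le2X(X-Y)$, we conclude that every adapted square integrable sequence $(y_k)$ satisfies
$$
\begin{aligned}
V_{k+1}(y_{k+1})\le{}&V_k(y_k)-\theta\underline p\,q_k(y_k)-\tfrac\omega2\|w_{n_*,k}\|_*^2\\
&+C\big(R+\|z_{k+1}-y_{k+1}\|_*\big)\big(R/W+\|y_{k+1}-y_k\|_*\big).
\end{aligned}\tag{A6}
$$

*[Step 3: mean error on the window]* We use (A6) twice. First take the chain from time $s$. By (A5), $\|z_k-y_k\|_*\le32R$, so the last term of (A6) is at most $CR^2/W$. Summing over the window gives
$$\sum_k\Big(\underline p\,\|\mathsf G_kz_k\|_2^2+\omega\|w_{n_*,k}\|_*^2\Big)\le CR^2.\tag{A7}$$
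Put $b_k=\|w_{n_*,k}\|_2\le\kappa\|w_{n_*,k}\|_*$. Since $\omega W\ge K\kappa^2$,
$$\operatorname{avg}b_k^2\le CR^2/K.\tag{A8}$$

Next take $y_k=\mathsf J_kx_k$ with $x_k=c_{n_*,k}$, and put $a_k=\|x_k-y_k\|_2$. By (A1),
$$u_k\le b_k+2a_k,\qquad a_s\le\kappa\big(u_s+\|w_{n_*,s}\|_*\big)\le31\kappa R.$$
In particular $V_s(y_s)\le C\kappa^2R^2$.

Since $\mathsf G_ky_k=(x_k-y_k)/\gamma$, monotonicity of $\mathsf G_k$ gives
$$2\langle\mathsf G_kz_k,z_k-y_k\rangle\ge\frac2\gamma\langle x_k-y_k,z_k-y_k\rangle\ge\frac{\|x_k-y_k\|^2-\|z_k-x_k\|^2}\gamma.$$
Thus
$$\underline p\,q_k(y_k)\ge\frac{a_k^2-b_k^2}\Gamma-\underline p\,\|\mathsf G_kz_k\|_2^2.$$
Nonexpansiveness of $\mathsf J_{k+1}$, Assumption 2 and (A1) give $\|y_{k+1}-y_k\|_2\le2^{-n_*}b_k+\sigma+2\delta a_k$. Consequently,
$$\frac RW+\|y_{k+1}-y_k\|_*\le\frac2\Gamma\Big(b_k+\frac{R+a_k}K\Big).$$
Together with (A5), this also gives $\|z_{k+1}-y_{k+1}\|_*\le C(R+a_k+b_k)$.

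Now sum (A6) over the window and multiply by $\Gamma/W$. Using (A7) and $\kappa^2\Gamma/W\le1/K$, we get
$$\theta\operatorname{avg}(a_k^2-b_k^2)\le\frac{CR^2}K+C\operatorname{avg}\Big(Rb_k+a_kb_k+b_k^2+\frac{a_k^2}K\Big).$$
For large $K$, Young's inequality absorbs the terms containing $a_k$ into the left side. By (A8), it follows that $\operatorname{avg}a_k^2\le CR^2/\sqrt K$, and hence $\operatorname{avg}u_k\le CK^{-1/4}R$. Fix $K$ so large that
$$\frac1W\sum_{k=s}^{s+W-1}u_k\le\frac D6\,W\eta_s\qquad(0\le s\le N-W).\tag{A9}$$

*[Step 4: error at a single time]* We now use (A3) and (A4) with $\mathcal Y_k=\mathcal Z_k$. If $k<W$, then (A4) with $s=0$ gives $u_k\le\frac54u_0+2W\varepsilon\le3W\eta_k$.

Let $W\le k\le N$. For integers $i\le N-W$, let $\mathcal A(i)$ be the mean of $u_{j^+}$ over $j=i,\dots,i+W-1$. For $i<0$ we have $\mathcal A(i)\le u_0+\mathcal A(0)$. So (A9) gives $\mathcal A(i)\le(1+D/6)W\eta_{i^+}$ in all cases. Since $(W+k)\eta_k$ is increasing, for every $t\ge0$,
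$$\mathcal A(k-W-t)\le(1+D/6)\,(2+t/W)\,W\eta_k.$$
By (A3),
$$U_{n,s}\le\sum_t\pi_{n,t}\,u_{(s-t)^+}+2^n\varepsilon.$$
Insert this into (A4) and average over $s=k-W,\dots,k-1$. The result is
$$u_k\le\Big(1+\frac D6\Big)W\eta_k\Big[2+\sum_nm_n\min\Big\{1,\frac W{2^n}\Big\}\Big(2+\frac{2^n}W\Big)\Big]+3W\varepsilon.$$
The bracket is at most $3$, so $u_k\le(6+D/2)W\eta_k$. Therefore $D\le6+D/2$, that is, $D\le12$. ∎

## Appendix B: Proof of Theorem 2

*[Transfer functions]* Fix $\bar\gamma>2$ with $\Phi(\bar\gamma)<\infty$. It suffices to bound $\int_2^{\bar\gamma}d\gamma/\Phi$ by an absolute constant.

Let $H(\zeta)=\sum_{k\ge1}h_k\zeta^k$, initially a formal series. Run the method on (4) with $\lambda=1/w$, $z_0=0$ and no errors. The sequence $z_k^\star-z_k$ is the convolution of the increments $z_k^\star-z_{k-1}^\star$ with the coefficients of
$$E_w(\zeta)=\frac1{(1-\zeta)(1+H(\zeta)/w)}.$$
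Suppose $\operatorname{Re}w\ge2$ and $|w|\le\bar\gamma$. Choosing the phases of the increments shows that the absolute values of these coefficients sum to at most $\Phi(|w|)$. So $E_w$ is holomorphic in the unit disc and $|E_w|\le\Phi(|w|)$ there.

Taking $w=2$ shows that $H$ extends meromorphically to the disc. Away from its poles,
$$|1-\zeta|\,|1+H(\zeta)/w|\ge1/\Phi(|w|).\tag{B1}$$
In particular, $H$ omits the closed disc with diameter $[-\bar\gamma,-2]$. Hence
$$Q(s)=\bar\gamma\,\frac{H(\zeta)+2}{H(\zeta)+\bar\gamma},\qquad\zeta=\frac{1-s}{1+s},$$
is holomorphic with positive real part on $\operatorname{Re}s>0$. It is real for real $s$, and $Q(1)=2$. By (B1) with $w=2$, we have $Q(t)\to\bar\gamma$ as $t\downarrow0$.

For real $y$, the point $w=\bar\gamma(2+iy)/(\bar\gamma+iy)$ lies on the circle with diameter $[2,\bar\gamma]$. It satisfies $|w|\le2+|y|$ and
$$1+\frac Hw=\frac{(\bar\gamma-2)(Q+iy)}{(\bar\gamma-Q)(2+iy)}.$$
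Since $|1-\zeta|\le2|s|$, inequality (B1) gives
$$\frac{|y|}{\Phi(2+|y|)}\le4|s|\,|Q(s)+iy|\qquad\text{whenever }|Q(s)|\le\bar\gamma/2.\tag{B2}$$

*[A monotone quantity]* We use the Riesz–Herglotz theorem in its symmetric half-plane form. A holomorphic function on $\operatorname{Re}s>0$ with positive real part and real values on $(0,\infty)$ can be written as
$$Q(s)=\int_{[0,\infty]}\frac{s(1+x)}{s^2+x}\,d\mu(x).$$
Here $\mu$ is a positive measure of mass $Q(1)$, and the integrand equals $s$ at $x=\infty$. It follows that $M(t)=tQ(t)$ is positive and nondecreasing on $(0,\infty)$, with $M(1)=2$ and $M(2)\le8$.

We claim that, for absolute constants $C$ and $C_1$,
$$t>0,\quad Q(t)=\gamma\in[2,\bar\gamma/C_1]\quad\Longrightarrow\quad\frac\gamma{\Phi(2\gamma)}\le C\big(M(2t)-M(t)\big).\tag{B3}$$

The function $q(s)=Q(ts)/\gamma$ has the same representation with a probability measure $\mu'$. Therefore
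$$q(s)-\frac1s=\Big(s-\frac1s\Big)F(s),\qquad F(s)=\int_{[0,\infty]}\frac x{s^2+x}\,d\mu'(x).$$
Evaluating at $s=2$ gives $3t\gamma F(2)=M(2t)-M(t)$. Also $0\le F(2)\le1$.

Fix $\eta\in(0,1)$. We show that some $s=\eta+iv$ with $v\in[1,2]$ satisfies $|F(s)|\le CF(2)$. This is clear if $F\equiv0$.

Otherwise $F$ omits $(-\infty,0]$. Indeed, it is positive for real $s$, and it is nonreal for nonreal $s$ unless it is constant. Thus $\psi=\operatorname{Re}F^{1/4}$ is a positive harmonic function with $\psi\ge|F|^{1/4}/\sqrt2$. It dominates the Poisson integral of its values on the line $\operatorname{Re}s=\eta$, so
$$F(2)^{1/4}\ge\frac1\pi\int_1^2\frac{2-\eta}{(2-\eta)^2+v^2}\,\psi(\eta+iv)\,dv\ge\frac1{5\pi}\min_{1\le v\le2}\psi(\eta+iv).$$
This gives the required point $s$.

At this point, $1\le|s|\le3$ and $|1/s+i/v|\le\eta$. With $y=\gamma/v$, we obtain
$$|Q(ts)+iy|\le\gamma\,(CF(2)+\eta).$$
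In particular $|Q(ts)|\le C_1\gamma/2$ for an absolute constant $C_1$. So (B2) applies at $ts$ and gives
$$\frac\gamma{2\Phi(2\gamma)}\le12\,t\gamma\,(CF(2)+\eta).$$
Letting $\eta\downarrow0$ proves (B3).

*[Proof of i)]* For $j\ge1$ with $2^j\le\bar\gamma/C_1$, let $t_j$ be the largest $t\in(0,1]$ with $Q(t)=2^j$. The intermediate value theorem gives $t_{j+1}<t_j$. Monotonicity of $M$ then gives $2t_{j+1}\le t_j$.

The intervals $(t_j,2t_j)$ are thus disjoint and contained in $(0,2]$. By (B3),
$$\sum_j\frac{2^j}{\Phi(2^{j+1})}\le CM(2)\le8C.$$
Since $\Phi$ is nondecreasing, this bounds the integral over $[4,\bar\gamma/C_1]$. By Lemma 1(iii), the rest of $[2,\bar\gamma]$ contributes at most $\ln2+\ln C_1$.

*[Proof of ii)]* If $\Phi$ is infinite somewhere, the claim follows from $\Phi(\gamma)\ge\gamma$. Otherwise (B1) holds for all $w$ with $\operatorname{Re}w\ge2$. We can then take $\bar\gamma=\infty$, meaning $Q=H+2$ and $w=2+iy$, and (B3) holds for all $\gamma\ge2$.

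In the run described in the theorem, $1-z_k$ has generating function $E_2$. The hypothesis therefore makes $E_2$ Hölder continuous of order $\beta$ on the closed disc. Moreover,
$$M(t)=(1+t)\Big/E_2\Big(\frac{1-t}{1+t}\Big).$$
Since $M\le8$ on $(0,2]$, the denominator is at least $1/8$ there. Hence $M(2t)-M(t)=O(t^\beta)$ for $t\le1$.

For $\gamma\ge2$, choose $t\le1$ with $Q(t)=\gamma$. Then $t=M(t)/\gamma\le2/\gamma$, and (B3) gives $\gamma/\Phi(2\gamma)=O(\gamma^{-\beta})$. Together with $\Phi(\gamma)\ge\gamma$ on $[2,4]$, this proves the claim. ∎

## Appendix C: Proof of Theorem 3

Suppose that $\Phi(\gamma)\le\frac1{12}\gamma\ln\gamma$ for all $\gamma\ge1/r_0$, where $r_0\le e^{-10}$. For $0<r\le r_0$, write $\ell=\ell(r)=\ln(1/r)$.

*[Step responses]* Fix a horizon $N$. Let $H=(h_{k,i})_{0\le k,i\le N}$, a strictly lower triangular matrix, and let $S_\lambda=(I+\lambda H)^{-1}$. On the instance (4) with $z_0=0$, the trajectories satisfy
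$$z-z^\star=-S_\lambda z^\star+S_\lambda He.$$
For $0\le m<N$, let $\mathbf 1_m$ be the indicator of the times $N-m,\dots,N$, and let $U$ be the matrix with these columns. Matrix norms below are induced by the maximum norm. For admissible $\lambda$, the gain bound gives
$$\|S_\lambda U\|\le\Phi(1/|\lambda|),\qquad\|S_\lambda H\|\le\Phi(1/|\lambda|).$$
Since $S_\lambda=I-\lambda S_\lambda H$, we also have $\|S_\lambda\|\le1+|\lambda|\Phi(1/|\lambda|)$.

Let $P_m(\lambda)$ be the last entry of $S_\lambda\mathbf 1_m$. Because $H$ is strictly lower triangular, $P_m$ is a polynomial of degree at most $m$, and $P_m(0)=1$. For every $\lambda$,
$$|P_m(\lambda)|\le\|S_\lambda\|,\qquad\sum_m|P_m(\lambda)|\le\|S_\lambda U\|.$$

*[Extension beyond the admissible set]* Consider the arc
$$\mathcal C_r=\{\lambda:\ |\lambda|=r,\ |\arg\lambda|\le\pi/2+5/\ell\}.$$
The admissible points of modulus $r$ are those with $|\arg\lambda|\le\pi/2-\arcsin(2r)$. Each $\lambda'\in\mathcal C_r$ is therefore within $6r/\ell\le1/(2\Phi(1/r))$ of an admissible $\lambda$ of modulus $r$.

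We have $S_{\lambda'}=(I+(\lambda'-\lambda)S_\lambda H)^{-1}S_\lambda$, and the first factor has norm at most $2$. Hence, on $\mathcal C_r$,
$$|P_m|\le2+\frac\ell6\le\ell,\qquad\sum_m|P_m|\le\frac\ell{6r}.\tag{C1}$$

*[A bound on the whole circle]* In the variable $\xi=-\lambda$, the part of the punctured disc not covered by the arcs is
$$\Omega=\{\xi=re^{i\varphi}:\ 0<r<r_0,\ |\varphi|<\pi/2-5/\ell(r)\}.$$
Let $\mathcal L(\xi)=\log(1/\xi)=\ell-i\varphi$, and define the harmonic function $\psi(\xi)=\operatorname{Re}\big(\xi/\mathcal L(\xi)^3\big)$. On $\overline\Omega\setminus\{0\}$,
$$\big|\arg(\xi/\mathcal L^3)\big|\le|\varphi|\,(1+3/\ell)\le\frac\pi2-\frac{5-3\pi/2}\ell<\frac\pi2.$$
Thus $0<\psi\le r/\ell^3$ there.

By (C1), $|P_m|\le2\ell(r_0)$ on the disc $|\lambda-r_0/2|\le r_0/4$. Apply the maximum principle to $P_m(\lambda)/(\lambda-r_0/2)^m$ outside this disc. It gives $|P_m|\le2\ell(r_0)\,6^m$ on $|\lambda|=r_0$.

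Choose $b$, depending only on $r_0$, such that $b\psi\ge\ln6$ on the outer arc of $\partial\Omega$. The function
$$\ln|P_m(-\xi)|-\ln|2\mathcal L(\xi)|-b\,m\,\psi(\xi)$$
is subharmonic in $\Omega$. It is nonpositive on the outer arc by the choice of $b$, and on the two sides by (C1). It tends to $-\infty$ at $0$. So it is nonpositive throughout $\Omega$.

With $B=3e^b$, this and (C1) give
$$|P_m(\lambda)|\le B\ell\qquad\text{whenever }|\lambda|=r\le r_0\text{ and }m\le\ell^3/r.\tag{C2}$$
The constant $B$ does not depend on $r$, $m$ or $N$.

*[Contradiction]* Fix $r$ and take $N>\ell^3/r+1$. Since $P_m(0)=1$, the mean of $\ln|P_m|$ over the circle $|\lambda|=r$ is nonnegative. The arc $\mathcal C_r$ covers at least half of this circle.

For $m\le\ell^3/r$, it follows from (C2) that the mean of $\ln|P_m|$ over $\mathcal C_r$ is at least $-\ln(B\ell)$. By Jensen's inequality, the mean of $|P_m|$ over $\mathcal C_r$ is at least $1/(B\ell)$. Summing over these $m$ and using (C1), we obtain
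$$\frac{\ell^2}{Br}\le\frac\ell{6r}.$$
This fails for small $r$. ∎
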